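# Authentication over Arbitrarily Varying Channels with Delayed Adversaries Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study keyless authentication over a discrete memoryless arbitrarily varying channel whose adversary sees the channel output with a delay of $d$ symbols. For stochastic codes, known single-letter conditions decide whether the authentication capacity is positive when $d=1$ (causal adversary) and when $d=\infty$ (oblivious adversary). We prove that the question is undecidable for every other delay. For each finite $d\ge2$ there are fixed finite alphabets on which no algorithm, given a channel with rational transition probabilities, can distinguish capacity $0$ from capacity $\log(15d)$. This holds under average error probability, for deterministic and stochastic codes, both without encoder feedback and with feedback subject to the same delay. The proof uses generic spaces of $4\times4$ matrices to build memoryless channels that force an undetected adversary to obey prescribed constraints across time. These constraints make the adversary simulate a probabilistic automaton.

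## I. Introduction

An authentication code must deliver the message when nobody interferes, and must keep the receiver from accepting a wrong message when somebody does. We consider this task, without a shared key, over an arbitrarily varying channel (AVC) $W(y|x,s)$. An adversary selects the states, and a distinguished state $s_0$ represents its absence.

Kosut and Kliewer [2] solved the problem for an adversary that observes nothing. The capacity is zero exactly when $W$ is *obliviously overwritable*: for every $x'$ there is a distribution $Q$ with
$$\sum_s Q(s)W(\cdot|x,s)=W(\cdot|x',s_0)\quad\text{for all }x. \tag{1}$$
Bakshi, Prabhakaran, Dey and Kosut [1] considered an adversary that observes all past outputs. For stochastic codes, the capacity is then zero exactly when $W$ is *distribution-overwritable*: for every $x'$ and every input distribution $P$ there is a $Q$ with
$$\sum_{x,s}P(x)Q(s)W(\cdot|x,s)=W(\cdot|x',s_0). \tag{2}$$
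In both cases a positive capacity equals the no-adversary Shannon capacity $C_{s_0}$. Delayed observations are left in [1] as a direction for future work.

*This work.* We let the adversary choose $S_t$ after seeing $Y^{t-d}$. Conditions (2) and (1) describe the endpoints $d=1$ and $d=\infty$, so one might expect a $d$-letter condition in between. We show that no decidable condition exists.

| Adversary's view at time $t$ | Stochastic capacity is zero iff | Decidable | Ref. |
|---|---|---|---|
| Nothing | obliviously overwritable | yes | [2] |
| $Y^{t-1}$ | distribution-overwritable | yes | [1] |
| $Y^{t-d}$, $2\le d<\infty$ | $(d,k)$-overwritable for all $k$ | **no** | Thms. 2, 3 |

*Main results and organization.* We use average error probability, and any encoder feedback has the same delay as the adversary's. We show that:

(i) the stochastic capacity is $0$ or $C_{s_0}$, according to a multi-letter condition (Theorem 2);

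(ii) for each $d\ge2$, positivity is undecidable for rational channels on fixed alphabets, for deterministic and stochastic codes (Theorem 3);

(iii) on these alphabets, no finite-letter polynomial condition characterizes positivity, and the blocklength needed to authenticate has no computable bound (Corollary 4).

The mechanism is as follows. A delayed adversary must commit to two consecutive states before seeing either output. If the encoder correlates the two inputs, the outputs become correlated unless the states cancel the effect. We construct channels in which cancellation is possible for some pairs of states and impossible for others. An undetected adversary must then carry information from one step to the next, although the channel has no memory.

Sections II–III give the model and results. Section IV constructs the channels and the attack, Section V gives the codes, and Section VI encodes an automaton. Two supporting proofs are in the appendices.

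*Other related work.* Theorem 2 is a delayed analogue of the characterization for myopic adversaries in [3], [4], and its proof follows their approach. The authors of [4] note that their multi-letter condition may be uncomputable. We do not settle the myopic case. Delay in jamming problems is studied in [5].

Undecidability is known for channels with memory [6], for network coding [7], and for quantum capacity [8]. The proof in [6] also uses probabilistic automata, which it places in the channel's memory. The uncomputability results for AVCs in [9] concern transition probabilities given as computable reals, for which even equality cannot be tested. Our channels are classical, memoryless, point-to-point, and given exactly.

Our algebraic tool comes from the fact that transitivity of matrix spaces can fail under tensor products [10]. This fact underlies the superactivation of quantum zero-error capacity [11], [12], and Lemma 8 adapts the genericity argument of [11]. Section VI is related to the undecidability of trace refinement for Markov decision processes [13]. In our setting the hidden transitions are chosen by the adversary, and the constraints do not distinguish past from future. Both the randomness and the direction of time have to be enforced.

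## II. Preliminaries

### A. Notation

We write $[N]=\{1,\dots,N\}$ and $y^t=(y_1,\dots,y_t)$, which is empty for $t\le0$. The point mass at $a$ is $\mathbf 1_a$. For matrices, $\langle G,G'\rangle=\sum_{j,u}G(j,u)G'(j,u)$. Logarithms are binary.

### B. Channel and adversary

The channel $W$ is memoryless, with finite alphabets $\mathcal X,\mathcal S,\mathcal Y$. It is *rational* if all its entries are rational. Fix a delay $d\ge1$. An adversarial *strategy* sets $S_t=g_t(Y^{t-d})$, where the tuple $(g_t)$ is drawn at random, independently of the message and of the encoder's randomness. Equivalently, it is a sequence of kernels $Q(s_t|s^{t-1},y^{t-d})$.

### C. Codes and error metric

The message $M$ is uniform on $[N]$. An encoder sets $X_t=f_t(M,Y^{t-d})$, where the tuple $(f_t)$ is drawn privately at random. It is *deterministic* if this tuple is fixed. All such encoders form the class $\mathrm{fb}$, and those that ignore $Y^{t-d}$ form the class $\text{no-fb}$. The decoder outputs $\hat M\in[N]\cup\{\mathsf{REJECT}\}$. As in [1], the error is
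$$\varepsilon=\Pr\nolimits_{s_0}(\hat M\ne M)+\sup_Q\Pr\nolimits_Q\bigl(\hat M\notin\{M,\mathsf{REJECT}\}\bigr).$$
The supremum of rates achievable with $\varepsilon\to0$ is $C^\bullet_{d,\circ}$, where $\bullet\in\{\mathrm{fb},\text{no-fb}\}$ and $\circ\in\{\mathrm{det},\mathrm{stoch}\}$. These four capacities satisfy
$$C^{\text{no-fb}}_{d,\mathrm{det}}\le C^\bullet_{d,\circ}\le C^{\mathrm{fb}}_{d,\mathrm{stoch}}\le C_{s_0}. \tag{3}$$

### D. Two facts from computability

An *automaton* consists of a set $\mathcal Q$ of six states, a start state $q_0$, four rational stochastic matrices $P_1,\dots,P_4$ on $\mathcal Q$, and a rational vector $z\in[-1,1]^{\mathcal Q}$. The value of a string $w\in[4]^\ell$, $\ell\ge0$, is
$$\mathrm{val}(w)=(P_{w_1}\cdots P_{w_\ell}z)(q_0).$$
The automaton is *nonempty* if some string has positive value, and *empty* otherwise. Emptiness is undecidable. This is [14, Theorem 2(a)] with cutpoint $1/2$ and output vector $(1+z)/2$.

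We also use Tarski's theorem [15]: the truth of a first-order sentence over the real field with rational coefficients is decidable.

## III. Main results

### A. Overwritability conditions

A *source* is a possibly stochastic encoder with a single message.

**Definition 1 ($(d,k)$-overwritable).** $W$ is *$(d,k)$-overwritable* in class $\bullet$ if the following holds for any two length-$k$ sources $f,f'$ of that class. Under some strategy, $f$ produces the law of $Y^k$ that the *decoy* $f'$ produces with no adversary.

For $k=1$ this is condition (2).

### B. Authentication capacity and undecidability

**Theorem 2 (Multi-letter dichotomy).** *Fix $d\ge1$ and a class $\bullet$.*

*(i) If $W$ is $(d,k)$-overwritable in that class for every $k$, then every code of the class has $\varepsilon\ge1-1/N$. Hence $C^\bullet_{d,\mathrm{stoch}}=0$.*

*(ii) Otherwise $C^\bullet_{d,\mathrm{stoch}}=C_{s_0}$.*

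The proof is in Appendix A.

**Theorem 3 (Undecidability).** *For each integer $d\ge2$ there are finite alphabets, depending only on $d$, and an algorithm that converts any automaton into a rational channel on these alphabets for which all four capacities satisfy*
$$C^\bullet_{d,\circ}=\begin{cases}\log(15d)&\text{if the automaton is nonempty,}\\ 0&\text{if it is empty.}\end{cases}$$
*Thus no algorithm decides whether $C^\bullet_{d,\circ}>0$ for rational channels on these alphabets, or approximates it to within two bits.*

**Corollary 4.** *Fix $d\ge2$, the alphabets of Theorem 3, and any of the four kinds of code.*

*(i) No first-order formula over the real field with rational coefficients defines the set of channels with positive capacity.*

*(ii) Among rational channels with positive capacity, no computable function of the channel bounds the length of the shortest code with $N\ge2$ and $\varepsilon<1/2$.*

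**Remark 5.** Part (i) excludes every condition built from finitely many quantifiers over distributions on bounded alphabets and finitely many rational polynomial relations. This covers (1), (2), their $k$-letter versions, and variants with auxiliary variables and Markov constraints. The alphabets in Theorem 3 are very large, and we have not tried to reduce them.

## IV. The correlate-and-cancel attack

From now on $d\ge2$ is fixed.

### A. Mode systems

We pass through a control problem that has no encoder.

**Definition 6 (Mode system).** A *skeleton* consists of:

- a finite set $\mathcal A$ of at least two *letters*;
- a finite set $\Omega$ of *modes*, each mode $\omega$ having a letter $a(\omega)$;
- a nonempty symmetric *conflict* relation on $\Omega$, in which a mode may conflict with itself;
- a finite set $\mathcal V$ of *checks*.

A *mode system* is a skeleton together with channels $H(v|\omega)$ and $T(v|a)$.

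A *controller* for a word $a^n\in\mathcal A^n$ chooses modes $\omega_t$ with $a(\omega_t)=a_t$. Each choice is a randomized function of $\omega^{t-1}$ and $V^{t-d}$, and produces a check $V_t\sim H(\cdot|\omega_t)$. The controller *succeeds* if:

- almost surely, $\omega_t$ and $\omega_{t'}$ do not conflict whenever $0<|t-t'|<d$; and
- $V^n$ has law $\prod_tT(\cdot|a_t)$.

An *online* controller is defined for all words, and its rule at time $t$ depends on the word only through $a^t$.

**Proposition 7.** *For every skeleton there are finite alphabets and a linear map $(H,T)\mapsto W$ with rational coefficients such that $C_{s_0}=\log|\mathcal A|$ and:*

*(i) if an online controller succeeds on every word, then $W$ is $(d,k)$-overwritable in class $\mathrm{fb}$ for all $k$;*

*(ii) if no controller succeeds on some word, then $C^{\text{no-fb}}_{d,\mathrm{det}}=\log|\mathcal A|$.*

We prove (i) in this section and (ii) in Section V.

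### B. The channel

Let $\mathcal E$ be the set of triples $e=(\omega,\omega',\delta)$ in which $\omega$ conflicts with $\omega'$ and $1\le\delta<d$. Each such triple has two *opposite ports*. The port $(e,+)$ is *active* only in mode $\omega$, and $(e,-)$ is active only in mode $\omega'$. Let $\mathcal P$ be the set of all ports.

**Lemma 8 (Port matrices).** *There are a rational $\Gamma\ge1$ and rational matrices $G_{p,l}$, for $p\in\mathcal P$ and $0\le l\le7$, with rows and columns indexed by $\{0,1,2,3\}$ and entries in $[-\frac18,\frac18]$, such that:*

*(a) $\langle G_{(e,+),l},G_{(e,-),l'}\rangle$ is positive if $l=l'=0$, and is zero otherwise.*

*(b) Let $p_1,\dots,p_k$, with $1\le k\le d$, be ports of which no two are opposite; repetitions are allowed. For every probability vector $\Sigma$ and real vector $F$ on $\{0,1,2,3\}^k$, there are numbers $c(\mathbf l)$ with*
$$\sum_{\mathbf l\in[7]^k}c(\mathbf l)\,(G_{p_1,l_1}\otimes\cdots\otimes G_{p_k,l_k})\,\Sigma=F,\qquad |c(\mathbf l)|\le\Gamma\|F\|_\infty .$$

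The proof is in Appendix B. Part (a) will expose conflicts, and part (b) will let the adversary cancel all other correlations.

Put
$$\mu_0=4^{-7|\mathcal P|d},\qquad \gamma=\frac{\mu_0}{2\Gamma},\qquad \mathcal U=\{0,1,2,3\}^{\mathcal P}.$$
An input is a pair $(a,u)\in\mathcal A\times\mathcal U$. A state is either $s_0$ or a triple $(\omega,\xi,\kappa)$, consisting of a mode, an array of signs $\xi\in\{\pm1\}^{\mathcal P\times[7]}$, and a pad $\kappa\in\mathcal U$. For such a triple, define
$$L_p=\gamma G_{p,0}+\sum_{l=1}^7\xi_{p,l}G_{p,l}$$
if $p$ is active in $\omega$, and $L_p=0$ otherwise. The entries of $L_p$ lie in $[-1,1]$.

An output is a tuple $(a',v,u',o)\in\mathcal A\times\mathcal V\times\mathcal U\times\mathcal O$, where $o=(p,j,\beta)$ ranges over $\mathcal O=\mathcal P\times\{0,1,2,3\}\times\{\pm1\}$. The channel is
$$W(a',v,u',o\,|\,(a,u),s_0)=\mathbf 1\{a'=a\}\,\frac{T(v|a)}{|\mathcal U||\mathcal O|},$$
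$$W(a',v,u',o\,|\,(a,u),(\omega,\xi,\kappa))=\mathbf 1\{a'=a(\omega)\}\,H(v|\omega)\,\mathbf 1\{u'=u+\kappa\}\,\frac{1+\beta L_p(j,u_p)}{|\mathcal O|},$$
where $u+\kappa$ is computed modulo 4.

Under $s_0$ the output law depends only on $a$, and the output reveals $a$. So $C_{s_0}=\log|\mathcal A|$. Under any other state, the input letter has no effect on the output.

### C. Proof of Proposition 7(i)

We first treat sources without feedback. The adversary can sample the decoy's randomness, so we may assume that the decoy has a fixed word of letters $a^n$. Let $U^n$ be the second components of the true inputs. Their joint law is arbitrary.

The adversary never uses $s_0$. It takes its modes from the online controller and draws independent uniform pads. The masked outputs $U'_t$ are then uniform, and the adversary knows $U^{t-d}$ at time $t$. It will choose $\xi_t$ using only $\omega^t$, $\xi^{t-1}$, $U^{t-d}$ and $O^{t-d}$.

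The joint law therefore factors into three parts: the controller's law of $(\omega^n,V^n)$, the uniform law of the masked outputs, and the law of $(U^n,\xi^n,O^n)$ for a fixed mode sequence. It suffices to make $O^n$ uniform for each fixed mode sequence having no conflict at distance less than $d$.

*Step 1: The pending signs.* Fix $t$, and let $\mathcal J=\{i\ge1:t-d<i<t\}$. Condition throughout on a value of $(U^{t-d},O^{t-d})$ with positive probability. On histories of probability zero, the adversary uses fair signs.

We maintain the rule that, given the past, the signs at each time are independent and have means in $[-\frac12,\frac12]$. The signs $\xi_{\mathcal J}$ are drawn after time $t-d$, so their conditional pmf $\mu$ is at least $\mu_0$ everywhere.

Signs up to time $t$ use no input or output later than $t-d$. Consequently, the signs at times $\mathcal J\cup\{t\}$ are conditionally independent of the inputs at those times. Given both, the outputs $O_i$ at those times are independent.

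*Step 2: Available correlations.* Draw $\xi_{t,p,l}$ with mean $\Theta_{p,l}(\xi_{\mathcal J})/\mu(\xi_{\mathcal J})$, for a function $\Theta_{p,l}$ to be chosen. If $\chi$ is a product of distinct coordinates of $\xi_{\mathcal J}$, possibly empty, then
$$\mathbb E[\chi\,\xi_{t,p,l}]=\sum_{\xi_{\mathcal J}}\Theta_{p,l}(\xi_{\mathcal J})\,\chi(\xi_{\mathcal J}). \tag{4}$$
We may prescribe the numbers (4) arbitrarily in $[-\mu_0/2,\mu_0/2]$. Indeed, Fourier inversion then gives $|\Theta_{p,l}|\le\mu_0/2$, so the new means lie in $[-\frac12,\frac12]$.

*Step 3: Cancellation.* The conditional probability of outputs $o_i=(p_i,j_i,\beta_i)$, $i\in\mathcal J\cup\{t\}$, is proportional to
$$\mathbb E\prod_{i\in\mathcal J\cup\{t\}}\bigl(1+\beta_iL_{i,p_i}(j_i,U_{i,p_i})\bigr). \tag{5}$$
We make every term in its expansion that involves time $t$ vanish.

Such a term corresponds to a set $I\subseteq\mathcal J\cup\{t\}$ containing $t$ and to ports $(p_i)_{i\in I}$. It is zero unless each $p_i$ is active in $\omega_i$. In that case no two of the ports are opposite, since their modes do not conflict. Let $\Sigma$ be the conditional pmf of $(U_{i,p_i})_{i\in I}$, and write $\xi_{i,p,0}=\gamma$. By Step 1, the term vanishes for all $(j_i)$ exactly when
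$$\sum_{\mathbf l\in\{0,\dots,7\}^I}c(\mathbf l)\Bigl(\bigotimes_{i\in I}G_{p_i,l_i}\Bigr)\Sigma=0,\qquad c(\mathbf l)=\mathbb E\prod_{i\in I}\xi_{i,p_i,l_i}. \tag{6}$$

We solve these equations in order of increasing $|I|$. Suppose some $l_i$ is zero. Then $c(\mathbf l)$ is a positive power of $\gamma$ times either a moment of $\mu$ or a number (4) already prescribed. Hence $|c(\mathbf l)|\le\gamma$. There are fewer than $8^{|I|}$ such terms, and the tensor products have entries at most $8^{-|I|}$ in modulus. Their sum therefore has sup norm at most $\gamma$.

The remaining coefficients have $\mathbf l\in[7]^I$. They are numbers (4), and they occur in no other equation of the same or smaller size. Lemma 8(b) lets us satisfy (6) by giving them values of modulus at most $\Gamma\gamma=\mu_0/2$. Set all unused numbers (4) to zero.

Now (5) does not depend on $o_t$. Thus $O_t$ is uniform and independent of $O^{t-1}$, which completes the attack without feedback.

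*Step 4: Encoder feedback.* The rule just constructed for time $t$ depends on the two sources only through $a^t$ and the law of $U^t$.

Let $f$ be a feedback source and $f'$ a feedback decoy, again deterministic without loss of generality. Substituting a fixed $y^n$ into them gives two sources without feedback. Their first $t$ coordinates depend only on $y^{t-d}$, so the adversary can apply the corresponding rule at time $t$. The resulting probability of $y^n$ is
$$\mathbb E_f\sum_{s^n}\prod_tQ(s_t|s^{t-1},y^{t-d})\,W(y_t|f_t(y^{t-d}),s_t).$$
This is also the probability of $y^n$ in the attack on the two substituted sources. It therefore equals $\prod_tW(y_t|f'_t(y^{t-d}),s_0)$, as required. ∎

## V. Positivity proof for Proposition 7(ii)

### A. Achievability for stochastic codes

Let $a^n$ be a word on which no controller succeeds. Take a decoy with letters $a^n$. Take a true source, without feedback, whose letter at each time $t$ differs from $a_t$. Its coordinates $U_{t,p}$ are independent and uniform, apart from the identifications
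$$U_{t,(e,+)}=U_{t+\delta,(e,-)}\qquad\text{for }e=(\omega,\omega',\delta)\in\mathcal E,\quad t+\delta\le n. \tag{7}$$

Suppose some strategy produces the decoy's output law. Then it almost surely avoids $s_0$, its modes have letters $a^n$, and its checks have law $\prod_tT(\cdot|a_t)$.

Fix $e$ and $t$ as in (7), and put $t'=t+\delta$. Writing $O_i=(p_i,j_i,\beta_i)$, consider
$$\Delta=\beta_t\beta_{t'}\,\mathbf 1\{p_t=(e,+),\ p_{t'}=(e,-),\ j_t=j_{t'}\}.$$
Condition on the adversary's randomness and on $Y^{t-1}$. Since $\delta<d$, this fixes both $S_t$ and $S_{t'}$. The common symbol in (7) remains uniform. Averaging over it gives the conditional mean $\langle L_{t,(e,+)},L_{t',(e,-)}\rangle/(64|\mathcal P|^2)$. By Lemma 8(a),
$$\mathbb E\Delta=\frac{\gamma^2\langle G_{(e,+),0},G_{(e,-),0}\rangle}{64|\mathcal P|^2}\,\Pr(\omega_t=\omega,\ \omega_{t'}=\omega').$$
Under the decoy's law, $\mathbb E\Delta=0$. So every conflict at distance less than $d$ has probability zero.

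A controller can run this strategy by simulating the inputs and all output components other than $V_t$. That controller would succeed on $a^n$, a contradiction. Theorem 2 now gives $C^{\text{no-fb}}_{d,\mathrm{stoch}}=\log|\mathcal A|$.

### B. Achievability for deterministic codes

We use the standard device of taking the encoder's randomness from the message. That part of the message must itself be authenticated, which we arrange by sending it as the position of a pulse.

Fix $\lambda>0$. By Section V-A there is a stochastic code without feedback that has $N_1\ge1/\lambda$ messages and error below $\lambda$. After rational approximation, its codeword is a function of a message $M_1\in[N_1]$ and a uniform seed $M_2\in[N_2]$. Fix two distinct letters $a^{(0)},a^{(1)}$.

*Step 1: A pulse block.* To send a value $\pi\in[N_0]$, use a fresh uniform pair $(M_1,M_2)$ and $N_0N_1N_2$ slots indexed by triples. Send $(a^{(1)},0)$ in slot $(\pi,M_1,M_2)$, and $(a^{(0)},0)$ in all other slots. Then send the codeword for $(M_1,M_2)$.

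The receiver accepts $(\hat\pi,\hat M_1,\hat M_2)$ if this is the only slot showing $a^{(1)}$ and the codeword decodes to $\hat M_1$. With no adversary, this fails with probability at most $\lambda$.

If the state in the true slot is $s_0$, the pulse arrives and no wrong triple is accepted. If it is any other state, the pulse has no effect on the output. The probability of accepting a wrong triple is therefore at most the probability of accepting any triple in the experiment where the pulse is omitted.

In that experiment the slots are independent of $(M_1,M_2)$. So $\hat M_1=M_1$ with probability at most $1/N_1$, and the codeword decodes to a message other than $M_1$ with probability at most $\lambda$. A wrong triple is thus accepted with probability at most $2\lambda$, whatever $\pi$ and the earlier history are.

*Step 2: The code.* Let $\mathbb F$ be a field of size $2^{\lceil2\log n\rceil}$. Identify the elements of $\mathcal A^n$ with distinct polynomials over $\mathbb F$ of degree less than $n$. The message consists of $M_0\in\mathcal A^n$, a point $r\in\mathbb F$, and ten pairs $(M_1,M_2)$.

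Send the letters of $M_0$ uncoded, with $u=0$. Cut the binary description of $(r,M_0(r))$ into ten pieces, each of at most $\frac12\log n$ bits for large $n$. Send each piece in a pulse block with its own pair. This takes $O(\sqrt n)$ further symbols. The receiver accepts if all ten blocks are accepted and the received $\hat M_0$ agrees with the decoded evaluation.

The point $r$ is independent of $(M_0,\hat M_0)$, so distinct polynomials agree there with probability at most $1/n$. Hence $\varepsilon\le30\lambda+1/n$, and the rate tends to $\log|\mathcal A|$. Since $\lambda$ was arbitrary, Proposition 7(ii) follows. ∎

## VI. Undecidability (Theorem 3)

**Proposition 9.** *There is a skeleton with $15d$ letters, depending only on $d$, and an algorithm that assigns rational $H,T$ to each automaton, such that:*

*(i) if the automaton is empty, an online controller succeeds on every word;*

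*(ii) if it is nonempty, there is a word on which no controller succeeds.*

### A. The mode system

Let $\bar{\mathcal Q}=\mathcal Q\cup\{\top,\bot\}$, with $z(\top)=1$ and $z(\bot)=-1$. For $b\in[4]$, define a stochastic matrix $\bar P_b$ in which $\top$ and $\bot$ are absorbing and
$$\bar P_b(q,\cdot)=\tfrac15\mathbf 1_\top+\tfrac25\mathbf 1_\bot+\tfrac25P_b(q,\cdot),\qquad q\in\mathcal Q.$$
Add a reset symbol $\#$, with $\bar P_\#(q,\cdot)=\mathbf 1_{q_0}$ for all $q\in\bar{\mathcal Q}$.

*Letters and modes.* A letter is a pair $(c,b)$, with a *label* $c\in\mathbb Z_{3d}$ and a *symbol* $b\in[4]\cup\{\#\}$. A mode consists of its letter and:

- a *phase* $i\in\mathbb Z_{3d}$ and a previous label $c^-\in\mathbb Z_{3d}$;
- a current state $q$ and a next state $q'$ in $\bar{\mathcal Q}$;
- registers $\sigma^0,\dots,\sigma^d\in\{-1,0,1\}$ and $\zeta^0,\dots,\zeta^d\in\bar{\mathcal Q}$;
- corrections $\alpha\in\{\pm1\}$ and $\eta\in\{0,1\}$.

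Superscripts on $\sigma$ and $\zeta$ denote register positions. We keep only the modes satisfying
$$\sigma^0=0\iff c=c^-+1,\qquad\qquad \zeta^0=\begin{cases}q&\text{if }b=\#,\\ \bot&\text{otherwise.}\end{cases} \tag{8}$$

*Conflicts.* A mode $\tilde\omega$ *follows* $\omega$ if
$$\tilde i=i+1,\quad \tilde c^-=c,\quad \tilde q=q',\quad \tilde\sigma^{j+1}=\sigma^j,\quad \tilde\zeta^{j+1}=\zeta^j\quad(0\le j<d).$$
Two modes conflict unless one follows the other or their phases differ by $\pm j$ for some $2\le j<d$.

*Checks.* A check is $V=(\Psi,A,B,D)$, where $\Psi:\bar{\mathcal Q}\to\bar{\mathcal Q}$ is a map and $A,B,D$ are signs. Under both $T$ and $H$, the values of $\Psi$ and the three signs are mutually independent.

Under $T(\cdot|c,b)$, each $\Psi(j)$ has law $\bar P_b(j,\cdot)$, and the signs are fair. Under $H(\cdot|\omega)$, the values $\Psi(j)$ with $j\ne q$ have these same laws, while
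$$\Psi(q)\sim\tfrac56\bar P_b(q,\cdot)+\tfrac16\mathbf 1_{q'},$$
$$\mathbb EA=\frac{\sigma^0}2,\qquad \mathbb EB=\frac{\sigma^d-\alpha/2}2,\qquad \mathbb ED=\frac{z(\zeta^d)+\eta}2 .$$

The map $\Psi$ will force the correct transition probabilities while revealing the transitions only partly. The sign $D$ will test the automaton's value. The signs $A$ and $B$ will stop the controller from running the modes backwards in time.

### B. Posterior lemma

Define the stochastic matrix
$$\Lambda_{b,\psi}(q,q')=\tfrac56\bar P_b(q,q')+\tfrac16\mathbf 1\{\psi(q)=q'\}.$$
Writing $H$ and $T$ also for their $\Psi$-marginals, direct substitution gives
$$\bar P_b(q,q')\,H(\psi|b,q,q')=T(\psi|b)\,\Lambda_{b,\psi}(q,q'). \tag{9}$$
Let $\psi^*$ be the map that fixes $\bot$ and sends every other state to $\top$. Then $T(\psi^*|b)>0$ for $b\in[4]$.

**Lemma 10.** *If $w\in[4]^\ell$ and $T(\psi_t|w_t)>0$ for all $t$, then*
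$$(\Lambda_{w_1,\psi_1}\cdots\Lambda_{w_\ell,\psi_\ell}z)(q_0)\le3^{-\ell}\,\mathrm{val}(w),$$
*with equality when every $\psi_t$ is $\psi^*$.*

*Proof.* Each $\psi_t$ fixes $\top$ and $\bot$. Every partial product applied to $z$ therefore has value $1$ at $\top$, value $-1$ at $\bot$, and all entries at most $1$. So replacing any $\psi_t$ by $\psi^*$ cannot decrease the result. For $q\in\mathcal Q$,
$$\Lambda_{b,\psi^*}(q,\cdot)=\tfrac13\bigl(\mathbf 1_\top+\mathbf 1_\bot+P_b(q,\cdot)\bigr).$$
The contributions of $\top$ and $\bot$ cancel, and equality follows by induction on $\ell$. ∎

### C. Proof of Proposition 9(i)

The controller starts with $i=1$, $c^-=0$, $q=\bot$, and $\sigma^j=0$, $\zeta^j=\bot$ for $j\ge1$. It makes each later mode follow its predecessor, so no conflicts occur at distance less than $d$.

For $t\ge1$ with $b_t=\#$, define
$$\bar z_t=(\Lambda_{b_1,\Psi_1}\cdots\Lambda_{b_{t-1},\Psi_{t-1}}z)(\bot).$$
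For all other integers $t$, put $\bar z_t=-1$. At time $t$ the controller makes the following choices:

- it draws $q'$ from $\bar P_{b_t}(q,\cdot)$;
- if (8) requires $\sigma^0\ne0$, it takes $\sigma^0$ to be a fair sign;
- it sets $\alpha=A_{t-d}$ if $\sigma^d\ne0$, and otherwise takes $\alpha$ to be a fair sign;
- it sets $\eta=1$ with probability $-\bar z_{t-d}$.

On histories of probability zero it sets $\eta=0$. These choices use only $a^t$, earlier modes, and $V^{t-d}$.

Multiplying (9) over time shows that $\Psi^n$ has its target law. It also shows that, given $\Psi^n$, the states form a Markov chain with transition matrices $\Lambda_{b_t,\Psi_t}$. This chain stays at $\bot$ until the first reset, and restarts from $q_0$ after each reset. Since the automaton is empty, Lemma 10 gives $-1\le\bar z_t\le0$. The choice of $\eta$ is therefore valid.

Because of the restarts, the variables $\zeta^0_t$ are independent given $\Psi^n$, and $\mathbb E[z(\zeta^0_t)|\Psi^n]=\bar z_t$. For $t>d$ we have $\zeta^d_t=\zeta^0_{t-d}$, and for $t\le d$ we have $\zeta^d_t=\bot$. Hence the $D_t$ are independent fair signs given $\Psi^n$.

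The variables $\sigma,\alpha,A,B$ evolve independently of those above. The $A_t$ are independent fair signs. Given $A^n$, the $\sigma^0_t$ are independent, and each nonzero one has mean $A_t/2$. The choice of $\alpha$ cancels this mean, so the $B_t$ are independent fair signs given $A^n$. Thus $V^n$ has its target law. ∎

### D. Proof of Proposition 9(ii)

Let $w\in[4]^\ell$ have positive value. For a large multiple $h$ of $3d$, consider the word of length $n=h+\ell+3d$ whose labels are $c_t=t\bmod3d$ and whose symbols are $\#^h\,w\,\#^{3d}$.

**Lemma 11 (Direction of time).** *If a controller succeeds on this word, then with probability at least $1-8(d+3)/(h-d-3)$, the mode $\omega_{t+1}$ follows $\omega_t$ for every $h\le t<n-d$.*

*Proof.* We first describe the possible phase sequences. Any $d$ consecutive phases are distinct and are pairwise within cyclic distance $d-1$ in $\mathbb Z_{3d}$. Hence $I_t=\{i_t,\dots,i_{t+d-1}\}$ is an arc of $d$ consecutive residues. The arcs $I_t$ and $I_{t+1}$ share at least $d-1$ elements. So each step $t\le n-d$ is of one of three kinds:

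- *up*: $I_{t+1}=I_t+1$, and $i_t$ is the bottom of $I_t$;
- *down*: $I_{t+1}=I_t-1$, and $i_t$ is the top of $I_t$;
- *level*: $i_{t+d}=i_t$.

In a level step, $i_t$ must be the top of $I_t$. Otherwise a mode at a time between $t$ and $t+d$ has phase $i_t+1$. It would follow both $\omega_t$ and $\omega_{t+d}$, which is impossible because $c_t\ne c_{t+d}$.

After an up or level step $t$, the top of $I_{t+1}$ therefore occurs at time $t+d$. Since $d\ge2$, it does not occur at time $t+1$, and step $t+1$ must be up. Let $\tau$ be the first step that is not down, with $\tau=\infty$ if there is none. All steps after $\tau$ are up.

If steps $t$ and $t+1$ are both up, then $\omega_{t+1}$ follows $\omega_t$. If both are down, then $\omega_t$ follows $\omega_{t+1}$. It remains to bound $\Pr(\tau\ge h)$.

Fix $2\le t\le h-d-2$, and put $\bar\sigma_t=\sigma^d_t\,\mathbf 1\{\sigma^0_t\ne0\}$. This is a function of $\omega_t$.

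- If $\tau<t-1$, both $\omega_t$ and $\omega_{t+d}$ follow their predecessors. By (8), $\bar\sigma_t=\sigma^0_{t+d}=0$.
- If $\tau>t+d+1$, then $\omega_j$ follows $\omega_{j+1}$ for $t\le j\le t+d$. Thus $c^-_j=c_j+1$, and (8) gives $\sigma^0_j\ne0$. The register shifts give $\bar\sigma_t=\sigma^0_{t+d}\ne0$.

The definition of $B$ yields
$$\mathbb E[B_t\bar\sigma_t]=\tfrac12\mathbb E\bigl[\bar\sigma_t(\sigma^d_t-\alpha_t/2)\bigr]\ge\tfrac14\Pr(\bar\sigma_t\ne0)\ge\tfrac14\Pr(\tau\ge h).$$
On the other hand, success implies
$$\mathbb E[B_t\sigma^0_{t+d}]=2\,\mathbb E[B_tA_{t+d}]=0.$$
The variables $\bar\sigma_t$ and $\sigma^0_{t+d}$ differ by at most $2$, and agree outside the event $t-1\le\tau\le t+d+1$. Therefore
$$\Pr(\tau\ge h)\le8\Pr(t-1\le\tau\le t+d+1).$$
Sum over the $h-d-3$ values of $t$. Each value of $\tau$ is counted at most $d+3$ times, which proves the bound. ∎

Now suppose that for every such $h$ some controller succeeds. Consider the joint law of its modes and checks at times $h,\dots,h+\ell+d+1$, and renumber these times $0,\dots,\ell+d+1$. These laws live on one finite set, so a subsequence converges as $h\to\infty$. The limit law has three properties:

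1. Each mode follows its predecessor, by Lemma 11.
2. The checks have their target law.
3. Given the modes through time $t$ and the checks before time $t$, the check $V_t$ has law $H(\cdot|\omega_t)$.

The last two properties pass to the limit because they are linear equations in the joint pmf.

Let $\psi_0$ be the constant map to $q_0$, and let $\psi_1=\dots=\psi_\ell=\psi^*$. Let $\mathcal G_t$ be the event that $\Psi_j=\psi_j$ for $0\le j<t$. By property 2, it has positive probability for $t\le\ell+1$. Conditionally on $\mathcal G_t$, property 3 gives
$$\Pr(\Psi_t(j)=j')=\bar P_{b_t}(j,j')+\tfrac16\Bigl[\Pr(q_t=j,\,q'_t=j')-\Pr(q_t=j)\bar P_{b_t}(j,j')\Bigr].$$
By property 2, the bracket is zero. Thus, given $\mathcal G_t$, the transition from $q_t$ to $q'_t=q_{t+1}$ has matrix $\bar P_{b_t}$.

By (9), the law of $q_{t+1}$ given $\mathcal G_{t+1}$ is the law of $q_t$ given $\mathcal G_t$, multiplied by $\Lambda_{b_t,\psi_t}$. The symbol at time $0$ is a reset, so Lemma 10 yields
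$$\mathbb E[z(q_{\ell+1})\mid\mathcal G_{\ell+1}]=3^{-\ell}\,\mathrm{val}(w)>0.$$

The symbol at time $\ell+1$ is also a reset. By (8) and property 1, $\zeta^d_{\ell+1+d}=q_{\ell+1}$. Since $\eta\ge0$,
$$\mathbb E[D_{\ell+1+d}\mid\mathcal G_{\ell+1}]\ge\tfrac12\,3^{-\ell}\,\mathrm{val}(w)>0.$$
This contradicts property 2. ∎

### E. Proofs of Theorem 3 and Corollary 4

Apply Proposition 7 to the skeleton of Proposition 9. The alphabets and the linear map depend only on $d$, so the channel is computable from the automaton.

If the automaton is empty, Propositions 9(i) and 7(i) and Theorem 2 give $C^{\mathrm{fb}}_{d,\mathrm{stoch}}=0$. If it is nonempty, Propositions 9(ii) and 7(ii) give $C^{\text{no-fb}}_{d,\mathrm{det}}=\log(15d)=C_{s_0}$. The other capacities follow from (3). Since emptiness is undecidable and $\log(15d)>4$, Theorem 3 follows.

A formula as in Corollary 4(i) could be evaluated at any rational channel by Tarski's theorem, contradicting Theorem 3.

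For Corollary 4(ii), consider the channels just constructed. If the capacity is positive, a code with $N\ge2$ and $\varepsilon<1/2$ exists. If it is zero, Theorem 2(i) shows that none exists. At a fixed length $n$, such a code has $N<2|\mathcal Y|^n$, and its existence is a first-order sentence over the reals. A computable bound on $n$ would therefore decide emptiness. ∎

## VII. Conclusion

For stochastic codes, the causal and oblivious adversaries are the only delays at which positivity of the authentication capacity is decidable. At every finite delay $d\ge2$, a memoryless channel can force the adversary to carry out an unbounded computation. The undecidability also holds for deterministic codes and for encoder feedback with the same delay.

Our construction uses large alphabets and some zero transition probabilities. It leaves open the case of small alphabets, the case in which the encoder sees the output earlier than the adversary, and decidability for noisy observations without additional delay.

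## Appendix A: Proof of Theorem 2

*Converse.* Fix a code with no-adversary error $p_e$. Its encoder, fed a uniform message, is a source. The adversary draws an independent uniform $\tilde M$ and overwrites this source, using as decoy the encoder fed $\tilde M$.

The decoder then outputs $\tilde M$ with probability $1-p_e$, while $\Pr(\tilde M=M)=1/N$. It accepts a wrong message with probability at least $1-p_e-1/N$. Hence $\varepsilon\ge1-1/N$.

*Achievability.* Let $f,f'$ violate Definition 1 at length $k$. There are finitely many deterministic strategies of length $k$, so the output laws attainable from $f$ form a polytope. The decoy's law lies outside it. By separation, there are $F:\mathcal Y^k\to[-1,1]$ and $\delta>0$ such that $F$ has mean zero under the decoy's law, and mean at least $2\delta$ under $f$ with any strategy.

To send a bit $b$, use two groups, numbered $0$ and $1$, each containing $\ell$ blocks of length $k$. Group $b$ carries independent runs of $f'$, and the other group carries independent runs of $f$. A group *passes* if its average of $F$ is at most $\delta$. The receiver outputs the number of the unique passing group, and rejects if there is no unique one.

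Given the history before a block, the adversary's behavior within that block is a delay-$d$ strategy. By the Azuma–Hoeffding inequality, the group carrying $f$ passes with probability at most $e^{-\ell\delta^2/2}$ under every strategy. With no adversary, the group carrying $f'$ fails with at most the same probability. So the bit is authenticated with error exponentially small in $\ell$.

Now send $M$ with a length-$n$ channel code of rate $R<C_{s_0}$, and let $M'$ be its decoded value. Identify messages with distinct polynomials of degree $O(n)$ over a field of size $2^{\lceil2\log n\rceil}$. Draw a uniform field element $r$. Send the $O(\log n)$ bits of $(r,M(r))$ by the method above, with $\ell=\lceil\sqrt n\rceil$. The receiver accepts $M'$ if all bits are accepted and $M'$ agrees with the decoded evaluation.

The point $r$ is independent of $(M,M')$. Hence the probability that $M'\ne M$ and $M'(r)=M(r)$ is $O(1/n)$. The total error tends to zero and the added length is $o(n)$. Every $R<C_{s_0}$ is therefore achievable, and (3) gives equality. ∎

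## Appendix B: Proof of Lemma 8

For each $e\in\mathcal E$, take a basis $E_{e,0},\dots,E_{e,15}$ of the complex $4\times4$ matrices. Let $E^*_{e,0},\dots,E^*_{e,15}$ be its dual basis under the bilinear form $\langle\cdot,\cdot\rangle$. Set
$$G_{(e,+),0}=E_{e,0},\qquad G_{(e,-),0}=E^*_{e,0},$$
$$G_{(e,+),l}=E_{e,l},\qquad G_{(e,-),l}=E^*_{e,7+l}\qquad(l\in[7]).$$
Part (a) holds for every choice of bases. The choices form the irreducible variety $GL_{16}(\mathbb C)^{\mathcal E}$, on which all these matrices are regular functions.

Fix a list $p_1,\dots,p_k$ as in (b). Call a choice of bases *bad* if there are nonzero complex vectors $\Phi,\Sigma$ with
$$\Phi^{\mathsf T}(G_{p_1,l_1}\otimes\cdots\otimes G_{p_k,l_k})\Sigma=0\qquad\text{for all }\mathbf l\in[7]^k. \tag{10}$$
These equations are homogeneous in $\Phi$ and in $\Sigma$. Projection along a product of projective spaces is a closed map, so the bad choices form a Zariski-closed set.

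This set is proper. Since no two ports in the list are opposite, each $e$ contributes at most one distinct port. We can therefore choose the bases so that, for every port $p$ in the list,
$$G_{p,l}(j,u)=\mathbf 1\{j+u=l-1\},\qquad l\in[7],$$
where $j+u$ is the integer sum. This is possible because these seven Hankel matrices are linearly independent, and every basis is the dual of a basis. For this choice, the expressions in (10) are exactly the coefficients of
$$\Bigl(\sum_{\mathbf j}\Phi(\mathbf j)\,x_1^{j_1}\cdots x_k^{j_k}\Bigr)\Bigl(\sum_{\mathbf u}\Sigma(\mathbf u)\,x_1^{u_1}\cdots x_k^{u_k}\Bigr).$$
A product of nonzero polynomials is nonzero, so the choice is not bad.

There are finitely many lists, and a finite union of proper closed subsets of an irreducible variety is proper. Rational points are Zariski-dense in $GL_{16}(\mathbb C)^{\mathcal E}$. Hence some rational choice is bad for no list. Fix it, and multiply all matrices by a small positive rational so that their entries lie in $[-\frac18,\frac18]$.

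For each list and each probability vector $\Sigma$, the real linear map
$$c\longmapsto\sum_{\mathbf l\in[7]^k}c(\mathbf l)\Bigl(\bigotimes_iG_{p_i,l_i}\Bigr)\Sigma$$
is now onto, since no nonzero $\Phi$ annihilates its image. Its least-norm right inverse depends continuously on $\Sigma$, and so is bounded on the probability simplex. Any rational $\Gamma\ge1$ exceeding these finitely many bounds proves (b). ∎
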